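# A Short Proof of Global Convergence for the Kojima–Megiddo–Mizuno Infeasible-Interior-Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima, Megiddo, and Mizuno proved that their infeasible-interior-point algorithm, applied to a linear program whose constraint matrix has full row rank, stops after finitely many iterations. It returns an approximate optimal solution or an iterate exceeding a prescribed norm bound. We give a shorter proof under the same hypotheses, with distinct primal and dual step lengths allowed. One observation replaces their four families of quadratic estimates and the accompanying case distinctions: in the space of residuals and complementarity products, a damped Newton step is a convex combination. The argument also covers two variants for which they omitted the termination proof.

## 1. Introduction

Primal-dual interior-point algorithms (Megiddo [8], Kojima, Mizuno, and Yoshise [4]) are commonly run from a positive point that violates the equality constraints (Lustig [6], Lustig, Marsten, and Shanno [7]). Kojima, Megiddo, and Mizuno [2] gave a step length rule under which the resulting infeasible-interior-point algorithm is globally convergent. The purpose of this note is to simplify the proof of their theorem.

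Given an $m\times n$ matrix $A$ of rank $m$ and vectors $b\in R^m$ and $c\in R^n$, we work with the pair

$$
\begin{array}{lll}
\mathcal P: & \text{Minimize } c^Tx & \text{subject to } Ax=b,\ x\ge 0,\\
\mathcal D: & \text{Maximize } b^Ty & \text{subject to } A^Ty+z=c,\ z\ge 0.
\end{array}
$$

Neither problem is assumed feasible. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the 1-norm. For arbitrary positive numbers $\epsilon,\epsilon_p,\epsilon_d,\omega^*$, the algorithm of [2] has two properties.

(a) After finitely many iterations it reaches a point with $x^k,z^k>0$ and either

$$
(x^k)^Tz^k\le\epsilon,\qquad \|Ax^k-b\|\le\epsilon_p,\qquad \|A^Ty^k+z^k-c\|\le\epsilon_d, \tag{1}
$$

or

$$
\|(x^k,z^k)\|_1>\omega^*. \tag{2}
$$

(b) If (2) occurs and $\omega^*$ is large enough, a prescribed region of positive, bounded $(x,z)$ contains no feasible solution of the pair.

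Property (a) is the main theorem. Its proof in [2] first bounds the Newton direction by compactness. It then introduces quadratic functions $f_1,\dots,f_n,g_p,g_d,h$ of the step length and estimates each family, distinguishing cases by the signs of $g_p(0)$ and $g_d(0)$. The same scheme is used in the later analysis of an inexact method by Cornelis and Vanroose [1].

Zhang [13] and Mizuno [9] obtained polynomial bounds for related algorithms with suitable initial points. Those proofs, like the one in Wright [12, Chapter 6], also estimate the step length conditions separately. Kojima, Noma, and Yoshise [5] derived global convergence for nonlinear monotone complementarity problems from a general theory of Polak, and Rangarajan and Todd [10] treated self-scaled cones. Our description of these last two works rests on their abstracts, and our direct comparison is with [1, 2].

We show that the separate estimates are unnecessary. Under the map that records the residuals and the products $x_iz_i$, the image of the trial point lies on a segment. One end is the image of the current iterate. For short steps, the other end satisfies every inequality in the definition of the neighborhood. Since each inequality is convex, all of them are checked at once.

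This argument, Lemma 3.2, is our contribution. The compactness step and the final geometric decrease are taken from [2]. The expansion of the products behind the lemma is standard. Working in the image of such a map is also an old idea (Kojima, Megiddo, and Noma [3], Wang, Monteiro, and Pang [11]).

Section 2 states the algorithm and Section 3 proves (a). Section 4 includes the proof of (b) for completeness and treats a modified algorithm from [2]. No result from the literature is assumed.

## 2. The Infeasible-Interior-Point Algorithm

Let $e=(1,\dots,1)^T$, $X=\operatorname{diag}(x)$ and $Z=\operatorname{diag}(z)$. For $w=(x,y,z)$, define

$$
F(w)=(p,q,v)=(Ax-b,\ A^Ty+z-c,\ Xz),\qquad g=x^Tz=e^Tv .
$$

Fix parameters $0<\gamma<1$, $\gamma_p>0$, $\gamma_d>0$ and $0<\beta_1<\beta_2<\beta_3<1$. The neighborhood $\mathcal N$ consists of the points $w$ with $x,z>0$ whose image $(p,q,v)$ satisfies

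$$
\left.
\begin{array}{l}
v_i\ge\gamma\, e^Tv/n\quad(i=1,\dots,n),\\
e^Tv\ge\gamma_p\|p\|\quad\text{or}\quad\|p\|\le\epsilon_p,\\
e^Tv\ge\gamma_d\|q\|\quad\text{or}\quad\|q\|\le\epsilon_d .
\end{array}
\right\} \tag{3}
$$

Each of the $n+4$ inequalities in (3), taken alone, defines a convex set of triples $(p,q,v)$.

At $w\in\mathcal N$, put $\mu=\beta_1g/n$. The Newton direction $\Delta w=(\Delta x,\Delta y,\Delta z)$ solves

$$
\begin{pmatrix}A&0&0\\0&A^T&I\\Z&0&X\end{pmatrix}
\begin{pmatrix}\Delta x\\ \Delta y\\ \Delta z\end{pmatrix}
=\begin{pmatrix}-p\\-q\\ \mu e-v\end{pmatrix}. \tag{4}
$$

The matrix is nonsingular whenever $x,z>0$. Indeed, a null vector satisfies $0=\Delta x^T\Delta z=-\Delta x^TX^{-1}Z\Delta x$. Hence $\Delta x=\Delta z=0$, and $\Delta y=0$ by the rank assumption.

**Algorithm 2.1** (Kojima, Megiddo, and Mizuno [2]).

Step 1: Take any $w^1\in\mathcal N$ and set $k=1$.

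Step 2: Stop if $w^k$ satisfies (1) or (2).

Step 3: Solve (4) at $w=w^k$.

Step 4: With $w=w^k$, let $\bar\alpha^k$ be the supremum of the numbers $\tilde\alpha\in[0,1]$ such that

$$
w+\alpha\Delta w\in\mathcal N,\qquad (x+\alpha\Delta x)^T(z+\alpha\Delta z)\le(1-\alpha(1-\beta_2))\,g \tag{5}
$$

for all $\alpha\in[0,\tilde\alpha]$.

Step 5: Select any $\alpha_p^k,\alpha_d^k\in(0,1]$ for which

$$
\left.
\begin{array}{l}
w^{k+1}=(x^k+\alpha_p^k\Delta x,\ y^k+\alpha_d^k\Delta y,\ z^k+\alpha_d^k\Delta z)\in\mathcal N,\\
g^{k+1}\le(1-\bar\alpha^k(1-\beta_3))\,g^k,
\end{array}
\right\} \tag{6}
$$

where $g^k=(x^k)^Tz^k$.

Step 6: Replace $k$ by $k+1$ and return to Step 2.

**Remark 2.2.** In [2], $\bar\alpha^k$ is defined as a maximum. We use the supremum because $\mathcal N$ is not closed; the two agree whenever the maximum exists. Lemma 3.2 gives $\bar\alpha^k>0$. Thus Step 5 can always be carried out, using any common step length in $[\bar\alpha^k(1-\beta_3)/(1-\beta_2),\ \bar\alpha^k)$. Every point with $x,z>0$ belongs to $\mathcal N$ for small enough $\gamma,\gamma_p,\gamma_d$.

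## 3. Global Convergence

Put $\epsilon^*=\min\{\epsilon,\gamma_p\epsilon_p,\gamma_d\epsilon_d\}$.

**Theorem 3.1.** *Let $\operatorname{rank}A=m$ and let the parameters be as above. There is an $\alpha^*\in(0,1]$, depending only on $A$ and the parameters, with the following property. If Algorithm 2.1 does not stop at iteration $k$, then $\bar\alpha^k\ge\alpha^*$ and*

$$
\epsilon^*<g^k\le(1-\alpha^*(1-\beta_3))^{k-1}g^1 .
$$

*In particular, the algorithm stops after finitely many iterations, for every $w^1\in\mathcal N$ and all choices made in Step 5.*

The theorem rests on the next lemma. Fix $\sigma\in(0,1)$ so small that

$$
\gamma(1+\sigma)\le1-\sigma\qquad\text{and}\qquad\beta_1(1+\sigma)\le\beta_2 .
$$

**Lemma 3.2.** *Let $w\in\mathcal N$, and let $\eta>0$ satisfy $|\Delta x_i\Delta z_i|\le\eta$ for all $i$. Then (5) holds for $0\le\alpha\le\min\{1,\sigma\mu/\eta\}$.*

*Proof:* Put $t_i=\mu+\alpha\Delta x_i\Delta z_i$. By (4), $(x_i+\alpha\Delta x_i)(z_i+\alpha\Delta z_i)=(1-\alpha)v_i+\alpha t_i$, and both residuals are multiplied by $1-\alpha$. That is,

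$$
F(w+\alpha\Delta w)=(1-\alpha)F(w)+\alpha\,(0,0,t). \tag{7}
$$

Every $t_i$ lies between $(1-\sigma)\mu$ and $(1+\sigma)\mu$, so the choice of $\sigma$ gives

$$
t_i\ge\gamma\,e^Tt/n>0\qquad\text{and}\qquad e^Tt\le\beta_2\,g .
$$

Thus $(0,0,t)$ satisfies all $n+4$ inequalities in (3). By convexity, each one that holds at $F(w)$ also holds at $F(w+\alpha\Delta w)$.

The last block of (7) is positive throughout the stated range of $\alpha$, so no coordinate of $x+\alpha\Delta x$ or $z+\alpha\Delta z$ passes through zero. Hence $w+\alpha\Delta w\in\mathcal N$. The coordinates of that block sum to at most $(1-\alpha)g+\alpha\beta_2g$, which is the inequality in (5). ∎

*Proof of Theorem 3.1:* Let $w\in\mathcal N$ satisfy neither (1) nor (2). Then $g>\epsilon^*$, since otherwise (3) would imply (1). From $x_iz_i\ge\gamma\epsilon^*/n$ and $x_i,z_i\le\omega^*$ we get

$$
(x,z)\in[\gamma\epsilon^*/(n\omega^*),\ \omega^*]^{2n}.
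$$

On this compact box the inverse of the matrix in (4) is continuous, hence bounded. The right-hand side of (4) is bounded by (3) and $g\le(\omega^*)^2$. So a single $\eta>0$ bounds $|\Delta x_i\Delta z_i|$ at all such $w$. Lemma 3.2 yields

$$
\bar\alpha^k\ge\alpha^*:=\min\{1,\ \sigma\beta_1\epsilon^*/(n\eta)\},
$$

and (6) gives the geometric bound on $g^k$. ∎

This completes the proof of (a). The following remark is not needed elsewhere.

**Remark 3.3.** An explicit $\alpha^*$ results if compactness is replaced by the usual scaling argument (see [9, 13]). Let

$$
A^+=A^T(AA^T)^{-1},\qquad K=\omega^*\max\{\|A^+\|\epsilon_p,\ \epsilon_d\}/\epsilon^*,
$$

and take $w$ as in the last proof. Put $u=A^+p$ and $V=\operatorname{diag}(v)$. By (3) and $g>\epsilon^*$, we have $\|p\|\le g\epsilon_p/\epsilon^*$ and $\|q\|\le g\epsilon_d/\epsilon^*$. Hence $\|Zu\|+\|Xq\|\le Kg$. Also $\|\mu e-v\|\le\|v\|\le g$.

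Since $A(\Delta x+u)=0$ and $\Delta z+q=-A^T\Delta y$, the vectors $V^{-1/2}Z(\Delta x+u)$ and $V^{-1/2}X(\Delta z+q)$ are orthogonal. Neither is therefore longer than their sum, $V^{-1/2}(\mu e-v+Zu+Xq)$. It follows that

$$
\|V^{-1/2}Z\Delta x\|,\ \|V^{-1/2}X\Delta z\|\ \le\ (1+2K)\,g/\sqrt{\gamma g/n}.
$$

Multiplying the $i$th coordinates gives $|\Delta x_i\Delta z_i|\le(1+2K)^2ng/\gamma$. By Lemma 3.2, Theorem 3.1 holds with

$$
\alpha^*=\frac{\sigma\beta_1\gamma}{n^2(1+2K)^2}.
$$

## 4. Detecting Infeasibility

The next theorem is property (b). Both the statement and the argument come from [2, Section 4].

**Theorem 4.1.** *For $\delta,\omega>0$, let*

$$
S=\{(x,y,z):x\ge\delta e,\ z\ge\delta e,\ \|(x,z)\|_1\le\omega\}.
$$

*Suppose that $w^1\in S$ and $\omega^2+g^1\le\delta\omega^*$. If Algorithm 2.1 stops with (2), then $S$ contains no feasible solution of the pair $\mathcal P$, $\mathcal D$.*

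*Proof:* Iteration $j$ multiplies $p$ by $1-\alpha_p^j$ and $q$ by $1-\alpha_d^j$. Hence the last iterate has residuals $p^k=\theta_pp^1$ and $q^k=\theta_dq^1$ with $\theta_p,\theta_d\in[0,1]$. If $(\tilde x,\tilde y,\tilde z)\in S$ were feasible, the point given by

$$
\hat x=\theta_px^1+(1-\theta_p)\tilde x,\qquad(\hat y,\hat z)=\theta_d(y^1,z^1)+(1-\theta_d)(\tilde y,\tilde z)
$$

would have the same residuals as $w^k$. Then $(\hat x-x^k)^T(\hat z-z^k)=0$. Both $\hat x$ and $\hat z$ are at least $\delta e$ and have 1-norm at most $\omega$, so

$$
\delta\|(x^k,z^k)\|_1\le\hat x^Tz^k+\hat z^Tx^k=\hat x^T\hat z+g^k\le\omega^2+g^1\le\delta\omega^* .
$$

This contradicts (2). ∎

Further infeasibility tests in [2, Section 5] use the same identity. They concern a modified algorithm that stops reducing a residual once it is within its tolerance.

Step 3′: Solve (4) at $w=w^k$, with $-p$ replaced by $0$ if $\|p\|\le\epsilon_p$, and with $-q$ replaced by $0$ if $\|q\|\le\epsilon_d$.

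Finite termination of this version is asserted in [2] without proof, with the comment that additional arguments are required. Here it follows in a few lines.

**Theorem 4.2.** *Theorems 3.1 and 4.1 remain true, under the same hypotheses, when Step 3′ replaces Step 3.*

*Proof:* If $-p$ is replaced by $0$, the primal residual stays equal to $p$ along the step, so the second line of (3) continues to hold. The other blocks of (7) are unaffected, and no other condition in (5) involves $p$. The same applies to $q$. Thus Lemma 3.2 remains valid.

The proof of Theorem 3.1 needs only a bound on the right-hand side of (4), and replacing a block by $0$ preserves that bound. In the proof of Theorem 4.1, some of the factors $1-\alpha_p^j$ and $1-\alpha_d^j$ become $1$. ∎

## 5. Concluding Remarks

Section 3 uses linear programming only through two facts: the residuals are affine, and the Newton matrix is continuous and nonsingular for $x,z>0$. The proof therefore also covers the linear complementarity problem

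$$
z=Mx+r,\qquad x,z\ge0,\qquad x^Tz=0,
$$

with $M$ positive semidefinite. An algorithm for this problem is outlined in [2, Section 6], with the analysis omitted.

Take $F(x,z)=(z-Mx-r,\ Xz)$, keep one residual condition in (1) and (3), and use a common step length for $x$ and $z$. A null vector of the Newton matrix satisfies

$$
0\le\Delta x^TM\Delta x=\Delta x^T\Delta z=-\Delta x^TX^{-1}Z\Delta x,
$$

so it vanishes. The proofs of Lemma 3.2 and Theorem 3.1 now apply with one residual block instead of two. This algorithm too stops after finitely many iterations, with an approximate solution or with (2).
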